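# A Short Proof of Q-Linear Convergence and the Step-Size Rule for ADMM on Polyhedral Quadratic Programs with Positive Definite Reduced Hessian

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the results of Raghunathan and Di Cairano on the alternating direction method of multipliers (ADMM) for feasible convex quadratic programs (QPs) with positive definite reduced Hessian. For linear equalities and arbitrary linear inequalities, Q-linear convergence follows from one convexity inequality and one compactness argument. No constraint qualification, uniqueness of multipliers or error-bound theorem is used. The eventual convergence factor is at most $\sqrt{1-c\,\theta(\beta)}$, where $c>0$ depends only on the constraint matrices and $1-\theta(\beta)$ is exactly the criterion by which those authors select the step size $\beta$. Their step-size formula follows at once. If the inequalities are replaced by an arbitrary closed convex set and a multiplier exists, we prove convergence with strict decrease of the error until the limit is reached. An example shows that a constant factor below one, as originally stated, can fail in that generality.**

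## I. Introduction

The alternating direction method of multipliers (ADMM) is widely used for QPs, in particular in Model Predictive Control (MPC). Raghunathan and Di Cairano [1] studied the version that alternates between an equality constrained QP and a projection onto a set $\mathcal Y$. Their main result has two parts: the iterates converge Q-linearly [1, Theorem 3], and the step size minimizing their contraction criterion is the geometric mean of the extreme eigenvalues of the reduced Hessian [1, Theorem 4]. A rule of this form was obtained earlier in [2] under a rank condition on the inequalities, and was extended in [3] to smooth, strongly convex objectives.

The argument in [1] produces a factor below one that varies with the iteration. Its authors later observed that it does not bound this factor away from one, and gave a longer proof for bound constraints under the linear independence constraint qualification (LICQ) [4]. Local linear convergence of ADMM on QPs was proved in [5] under uniqueness and strict complementarity, and in [6] by an error bound. The shortest complete route known to us for arbitrary polyhedra is that of [7] and [8]. It applies Hoffman's error bound [9] to each affine piece of the Douglas–Rachford operator.

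Q-linear convergence for polyhedra is therefore known. Our contribution is a more direct proof, which yields the step-size rule from the same inequality. Under the assumptions of [1] we prove the following.

- For every polyhedron $\mathcal Y$, which is the class announced in the abstract of [1], convergence is Q-linear for every step size and every starting point (Theorem 2).
- The step size of [1] is the unique minimizer of the criterion of [1]. For polyhedra it also minimizes our bound on the eventual convergence factor (Theorem 3).
- For every closed convex $\mathcal Y$ for which a multiplier exists, the iterates converge with an iteration-dependent factor below one (Theorem 1).

Theorem 3 of [1] is stated for all closed convex sets. With a constant factor, as in the definition given there, that statement is false. Section VII shows that neither polyhedrality in Theorem 2 nor the multiplier in Theorem 1 can simply be dropped.

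Sections II and III describe the problem and the algorithm, and compare our proof with earlier ones. Sections IV and V contain the proof. Section VI applies it to MPC and examines the sharpness of the bound. Section VII gives the counterexamples, and Section VIII concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean, $I$ is the identity matrix, and $\mathbb P_{\mathcal Y}$ is the projection onto $\mathcal Y$. We write $\lambda\perp w\in\mathcal Y$ when $w\in\mathcal Y$ and $\lambda^T(w'-w)\ge0$ for all $w'\in\mathcal Y$. A sequence $x^k\to x^*$ converges Q-linearly if a single $\alpha\in(0,1)$ satisfies $\|x^{k+1}-x^*\|\le\alpha\|x^k-x^*\|$ for all $k$.

## II. QP Formulation

The problem is

$$
\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y, \tag{1}
$$

with $Q\succeq0$ symmetric, $A\in\mathbb R^{m\times n}$, $m<n$, and $\mathcal Y\subseteq\mathbb R^n$ closed and convex. Let the columns of $Z$ be an orthonormal basis of the null space of $A$. The following assumptions of [1] hold throughout.

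*Assumption 1:* Problem (1) is feasible and has finite value.

*Assumption 2:* The rows of $A$ are linearly independent.

*Assumption 3:* The reduced Hessian $\tilde Q=Z^TQZ$ is positive definite.

Denote the eigenvalues of $\tilde Q$ by $\sigma_i$, the smallest by $\mu$ and the largest by $L$. Fix a step size $\beta>0$. We scale multipliers by $1/\beta$, and call $(y^*,\lambda^*)$ a *KKT pair* if

$$
Ay^*=b,\qquad Z^T(Qy^*+q-\beta\lambda^*)=0,\qquad \lambda^*\perp y^*\in\mathcal Y. \tag{2}
$$

Then $y^*$ is the unique minimizer of (1), since at any other feasible $y$ the objective is larger by $\beta\lambda^{*T}(y-y^*)+\frac12(y-y^*)^TQ(y-y^*)>0$. The multiplier need not be unique. By (2),

$$
(y^*,\lambda)\text{ is also a KKT pair}\iff Z^T(\lambda-\lambda^*)=0\ \text{ and }\ \lambda\perp y^*\in\mathcal Y. \tag{3}
$$

We use two textbook facts about polyhedra [10, Chapter 7]. For bound constraints, the instances we need are evident coordinate by coordinate.

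- **(P1)** (Farkas) If $w\in\mathcal Y=\{y:Gy\ge h\}$, then $\lambda\perp w\in\mathcal Y$ if and only if $\lambda$ is a nonnegative combination of the rows of $G$ active at $w$.
- **(P2)** (Weyl) The nonnegative combinations of finitely many vectors form a set $\{\lambda:H\lambda\ge0\}$, for some matrix $H$.

**Lemma 1:** If $\mathcal Y=\{y:Gy\ge h\}$, then a KKT pair exists.

*Proof:* By Assumption 3 the objective is coercive on the feasible polyhedron $\mathcal F$. It therefore has a minimizer $y^*$, which satisfies $(Qy^*+q)\perp y^*\in\mathcal F$. Apply (P1) to $\mathcal F$, writing each equality as two inequalities. This gives $Qy^*+q=A^T\xi+\beta\lambda^*$, where $\lambda^*$ is a nonnegative combination of the rows of $G$ active at $y^*$. Hence (2) holds. ∎

## III. ADMM Algorithm

From an arbitrary $(w^0,\lambda^0)$, the iteration of [1, (5)–(7)] is

$$
\begin{aligned}
y^{k+1}&=\arg\min_{Ay=b}\ \tfrac12y^TQy+q^Ty+\tfrac\beta2\|y-w^k-\lambda^k\|^2,\\
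v^k&=y^{k+1}-\lambda^k,\\
w^{k+1}&=\mathbb P_{\mathcal Y}(v^k),\qquad \lambda^{k+1}=w^{k+1}-v^k.
\end{aligned}\tag{4}
$$

Our $\lambda^k$ is written $\tilde\lambda^k$ in [1]. The optimality conditions of the minimization and of the projection are

$$
Z^T\big(Qy^{k+1}+q+\beta(y^{k+1}-w^k-\lambda^k)\big)=0, \tag{5}
$$

$$
\lambda^{k+1}\perp w^{k+1}\in\mathcal Y. \tag{6}
$$

### A. Comparison with the Proofs in [4], [7], [8]

The route of [7], [8] has five steps:

1. Identify ADMM with the iteration of an averaged operator.
2. Obtain convergence to a fixed point.
3. Use the theory of piecewise linear-quadratic functions to see that the operator is piecewise affine.
4. Apply Hoffman's bound on the pieces that contain a fixed point, and treat the other pieces separately.
5. Convert decay of the distance to the fixed-point set into a rate toward the limit.

That route also covers problems outside Assumption 3. Under Assumption 3, our Lemma 2 replaces step 1 and makes step 2 immediate. Lemma 3 replaces steps 3–5. It examines a single cone, and only along the trajectory. Since the Hessian and the step size do not enter its constant, the step-size rule needs no further analysis.

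Several ingredients come from earlier work. The quantity $E_k$ below is the usual Lyapunov function of ADMM [11], and Theorem 1 uses the standard argument for Fejér monotone sequences [12, Chapter 5]. The convexity inequality in Lemma 2 appears in [4, Lemma 4], where its remainder is discarded to obtain nonexpansiveness. We keep the remainder. Lemma 3 uses an elementary form of the principle that a Fejér monotone sequence approaches its limit along directions normal to the solution set [13], [14]. We prove each of these ingredients in the form needed.

## IV. Convergence of the Algorithm

The proof proceeds as follows:

- each iteration reduces the squared error by a fixed multiple of one part of it (Lemma 2);
- this forces convergence (Theorem 1);
- for polyhedra, that part is eventually at least a fixed fraction of the whole (Lemma 3).

Given any KKT pair $(y^*,\lambda^*)$, put $v^*=y^*-\lambda^*$ and

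$$
p^k=w^k-y^*,\qquad r^k=\lambda^k-\lambda^*,
$$

$$
E_k=\|p^k\|^2+\|r^k\|^2,\qquad D_k=\|p^k\|^2+\|Z^Tr^k\|^2.
$$

The step size enters through

$$
\theta=\theta(\beta)=\min\left\{\frac{\mu}{\beta+\mu},\ \frac{\beta}{\beta+L}\right\}\in(0,1). \tag{7}
$$

**Lemma 2:** For every KKT pair and every $k\ge0$,

$$
E_{k+1}\ \le\ \|v^k-v^*\|^2\ \le\ E_k-\theta D_k. \tag{8}
$$

*Proof:* By (4), $v^k-v^*=p^{k+1}-r^{k+1}$. Test the variational inequality in (2) at $w^{k+1}$, test (6) at $y^*$, and add. The result is $(p^{k+1})^Tr^{k+1}\le0$, which proves the left inequality.

Subtract the middle equation of (2) from (5). Since $y^{k+1}-y^*$ lies in the range of $Z$, we get $y^{k+1}-y^*=M(p^k+r^k)$ with $M=\beta Z(\tilde Q+\beta I)^{-1}Z^T$. Hence

$$
v^k-v^*=Mp^k-(I-M)r^k. \tag{9}
$$

The symmetric matrix $M$ has eigenvalues $\beta/(\beta+\sigma_i)$ on the range of $Z$ and vanishes on its orthogonal complement. Thus $I-M\succeq\theta I$ and $M\succeq\theta ZZ^T$. In an orthonormal eigenbasis of $M$, each coordinate of (9) is a convex combination of the corresponding coordinates of $p^k$ and $-r^k$. Convexity of the square gives

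$$
\begin{aligned}
\|v^k-v^*\|^2&\le (p^k)^TMp^k+(r^k)^T(I-M)r^k\\
&=E_k-(p^k)^T(I-M)p^k-(r^k)^TMr^k\ \le\ E_k-\theta D_k.\qquad∎
\end{aligned}
$$

In particular, the distance from $(w^k,\lambda^k)$ to each KKT pair is nonincreasing.

**Theorem 1:** Suppose Assumptions 1–3 hold, $\mathcal Y$ is closed and convex, and a KKT pair exists. Then, for every $\beta>0$ and every starting point:

(i) $(w^k,\lambda^k)$ converges to a KKT pair $(y^*,\lambda^*)$, with $y^k\to y^*$ and $v^k\to v^*$.

(ii) With errors measured from this limit, $D_k>0$ whenever $k\ge1$ and $E_k>0$. Moreover, $\|v^{k+1}-v^*\|<\|v^k-v^*\|$ whenever $v^k\ne v^*$.

*Proof:* Take any KKT pair. By (8) the iterates are bounded and $\sum_kD_k<\infty$, so $w^k\to y^*$ and $Z^Tr^k\to0$. Let $\bar\lambda$ be a cluster point of $\{\lambda^k\}$. Passing to the limit in (6) and using (3) shows that $(y^*,\bar\lambda)$ is a KKT pair. The distance to this pair is nonincreasing and tends to zero along a subsequence, so it tends to zero. The limits of $v^k$ and $y^k$ follow from (4). This proves (i).

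If $D_k=0$ with $k\ge1$, then $(w^k,\lambda^k)$ is a KKT pair by (3) and (6). The distance to it remains zero, so it is the limit and $E_k=0$. Finally, if $v^k-v^*=p^{k+1}-r^{k+1}\ne0$, then $E_{k+1}>0$ and hence $D_{k+1}>0$. By (8), $\|v^{k+1}-v^*\|^2<E_{k+1}\le\|v^k-v^*\|^2$. ∎

## V. Q-Linear Convergence and Optimal Step-size Selection

For polyhedral $\mathcal Y$, Lemma 1 shows that Theorem 1 applies. From now on errors are measured from the limit $(y^*,\lambda^*)$.

**Lemma 3:** Let $\mathcal Y=\{y:Gy\ge h\}$. There is $c\in(0,1]$, depending only on $A$ and $G$, such that every run of (4) satisfies $D_k\ge cE_k$ for all sufficiently large $k$.

*Proof:* By (P1) and (P2), the cone $C=\{\lambda:\lambda\perp y^*\in\mathcal Y\}$ is defined by finitely many homogeneous linear inequalities. Let $K$ be the cone defined by those that are tight at $\lambda^*$. Then $C-\lambda^*\subseteq K$, and there is $\varepsilon>0$ such that $\lambda^*+z\in C$ whenever $z\in K$ and $\|z\|\le\varepsilon$.

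Let $U$ be the set, possibly empty, of unit vectors $d\in K$ with $Z^Td=0$. Consider the nonempty compact set

$$
S=\big\{(p,r):\ \|p\|^2+\|r\|^2=1,\quad r\in K,\quad d^Tr\le\tfrac12\ \text{ for all }d\in U\big\}.
$$

The function $\|p\|^2+\|Z^Tr\|^2$ has no zero on $S$: a zero would have $r\in U$, and $d=r$ would give $1\le\frac12$. Its minimum on $S$ is therefore positive, and at most one. A given $G$ produces only finitely many cones $C$, and hence finitely many $K$. Let $c$ be the least of the corresponding minima.

It remains to show that $(p^k,r^k)/t\in S$ when $k$ is large and $t=\sqrt{E_k}>0$. For large $k$ we have $t\le\varepsilon$, and every constraint active at $w^k$ is active at $y^*$. By (6) and (P1), $\lambda^k\in C$, so $r^k\in K$. For $d\in U$, the pair $(y^*,\lambda^*+td)$ is a KKT pair by (3). The distance from the iterates to this fixed pair is nonincreasing and has limit $t$. Therefore

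$$
t^2\ \le\ \|p^k\|^2+\|r^k-td\|^2\ =\ 2t^2-2t\,d^Tr^k,
$$

that is, $d^Tr^k/t\le\frac12$. ∎

We can now prove Theorem 3 of [1] for all polyhedra.

**Theorem 2:** Suppose Assumptions 1–3 hold and $\mathcal Y=\{y:Gy\ge h\}$. For every $\beta>0$ and every starting point, $\{v^k\}_{k\ge0}$ converges Q-linearly. Moreover, for all sufficiently large $k$,

$$
\|v^{k+1}-v^*\|\le\sqrt{1-c\,\theta(\beta)}\ \|v^k-v^*\|, \tag{10}
$$

where $c\in(0,1]$ depends only on $A$ and $G$.

*Proof:* Lemma 3 gives $D_k\ge cE_k$ for all but finitely many $k$. Theorem 1(ii) covers the remaining $k\ge1$. So there is $c_0\in(0,c]$, depending on the run, with $D_k\ge c_0E_k$ for all $k\ge1$. By (8), for all $k\ge0$,

$$
\|v^{k+1}-v^*\|^2\le(1-c_0\theta)E_{k+1}\le(1-c_0\theta)\|v^k-v^*\|^2.
$$

For large $k$ the same holds with $c$ in place of $c_0$. ∎

The next statement strengthens the two-step convergence in [1, Corollary 1].

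**Corollary 1:** Under the hypotheses of Theorem 2, $\{(w^k,\lambda^k)\}_{k\ge1}$ converges Q-linearly.

*Proof:* By (8), $E_{k+1}\le(1-c_0\theta)E_k$ for $k\ge1$. ∎

In [1, (22)] the optimal step size is defined as the minimizer over $\beta>0$ of

$$
\phi(\beta)=\max_i\left(\left|\frac{\beta}{\beta+\sigma_i}-\frac12\right|+\frac12\right).
$$

The following result contains Theorem 4 of [1].

**Theorem 3:** Suppose Assumptions 1–3 hold. Then $\phi=1-\theta$, and its unique minimizer is

$$
\beta^*=\sqrt{\mu L}=\sqrt{\lambda_{\min}(\tilde Q)\,\lambda_{\max}(\tilde Q)},\qquad\text{with}\qquad\theta(\beta^*)=\frac1{1+\sqrt{L/\mu}}.
$$

If $\mathcal Y$ is a polyhedron, $\beta^*$ is also the unique minimizer of the factor in (10).

*Proof:* Since $|s-\frac12|+\frac12=\max\{s,1-s\}$, we have

$$
\phi(\beta)=\max\left\{\frac{\beta}{\beta+\mu},\frac{L}{\beta+L}\right\}=1-\theta(\beta).
$$

The first term increases strictly in $\beta$ and the second decreases strictly. The maximum is therefore smallest exactly where they agree, which is at $\beta^2=\mu L$. The last claim holds because $c$ does not depend on $\beta$. ∎

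## VI. Model Predictive Control

The MPC problems of [1, Section VI] have polyhedral state and input constraints and satisfy Assumptions 2 and 3. Theorems 2 and 3 thus apply to every feasible instance, including those where LICQ fails.

In MPC, $Q$, $A$ and $\mathcal Y$ stay fixed while $b$, and possibly $q$, change between sampling instants. The step size $\beta^*$ need not be best for an individual instance. For example, if $\mathcal Y=\mathbb R^n$, then (9) gives the factor $\beta/(\beta+\mu)$, which improves as $\beta\to0$. The natural comparison is with the worst case over the family.

Let $\rho(\beta)$ be the supremum of $\limsup_k\|v^{k+1}-v^*\|/\|v^k-v^*\|$ over all starting points and all $(q,b)$ for which (1) is feasible, with $0/0=0$. The lower bound below adapts the two extreme examples of [3, Section 3.2].

**Proposition 1:** Suppose Assumptions 2 and 3 hold and $\mathcal Y$ is a polyhedron with an interior point and a vertex. Then, for all $\beta>0$,

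$$
\tfrac c2\,\theta(\beta)\ \le\ 1-\rho(\beta)\ \le\ \theta(\beta).
$$

Hence no step size makes the gap $1-\rho$ larger than $2/c$ times its value at $\beta^*$.

*Proof:* The left inequality follows from (10). For the right one, note that any $\lambda^*\perp y^*\in\mathcal Y$ gives a KKT pair for the data $b=Ay^*$, $q=\beta\lambda^*-Qy^*$.

First take $y^*$ in the interior of $\mathcal Y$ and $\lambda^*=0$. Let $s=\beta/(\beta+\mu)$, choose a short $x\ne0$ with $Mx=sx$, and start from $(y^*+x,0)$. By (9) and induction, $v^k=y^*+s^{k+1}x\in\mathcal Y$. Thus $\rho(\beta)\ge\beta/(\beta+\mu)$.

Next let $y^*$ be a vertex. Its active rows span $\mathbb R^n$, so we may take $\lambda^*$ in the interior of $C=\{\lambda:\lambda\perp y^*\in\mathcal Y\}$. Let $s=L/(\beta+L)$, choose a short $x\ne0$ with $(I-M)x=sx$, and start from $(y^*,\lambda^*+x)$. Every point of $y^*-C$ projects to $y^*$, so (9) and induction give $v^k=y^*-(\lambda^*+s^{k+1}x)$. Thus $\rho(\beta)\ge L/(\beta+L)$.

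Together these give $\rho\ge1-\theta$. The last claim follows from $\theta(\beta)\le\theta(\beta^*)$. ∎

## VII. Nonpolyhedral Constraint Sets

For a general closed convex set, Assumptions 1–3 do not guarantee a multiplier. Take $Q=I$ in $\mathbb R^2$, $q=(1,0)$, the equality $y_2=0$, and let $\mathcal Y$ be the unit disc centered at $(0,1)$. The only feasible point is $0$. Condition (2) requires $\beta\lambda_1^*=1$, whereas $\lambda^*\perp0\in\mathcal Y$ forces $\lambda_1^*=0$. So there is no KKT pair. A limit of $\{v^k\}$ would produce one through (4)–(6), so $\{v^k\}$ diverges.

Linear convergence can also fail when the problem is strictly feasible and its multiplier is unique. Our example lacks strict complementarity, a hypothesis used in local linear convergence results for conic programs [15], [16].

**Proposition 2:** In $\mathbb R^3$, take $Q=I$, $q=(1,0,1)$, the equality $y_2=0$, and

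$$
\mathcal Y=\Big\{y:\ y_3\ge\sqrt{y_1^2+y_2^2}\Big\}.
$$

Assumptions 1–3 hold, $(0,0,1)$ is strictly feasible, and the KKT pair is unique. For every $\beta>0$, the run from $w^0=0$, $\lambda^0=(1,1,1)/\beta$ converges, but $\|v^k-v^*\|$ is not $O(\alpha^k)$ for any $\alpha\in(0,1)$.

*Proof:* The assumptions and strict feasibility are immediate. The cone $\mathcal Y$ is self-dual, so $\lambda\perp w\in\mathcal Y$ means that $w,\lambda\in\mathcal Y$ and $\lambda^Tw=0$. Hence $(y^*,\lambda^*)=(0,q/\beta)$ is a KKT pair. It is the only one by (3), since $\lambda^*+(0,t,0)\in\mathcal Y$ forces $t=0$. By Theorem 1 the iterates converge to it.

By (8), $\|\lambda^k-\lambda^*\|\le1/\beta<\|\lambda^*\|$. For $k\ge1$, the vector $\lambda^k$ is therefore a nonzero element of $\mathcal Y$, and so $\lambda_3^k>0$.

If $w,\lambda\in\mathcal Y$ and $\lambda^Tw=0$, then

$$
\|\lambda_3(w_1,w_2)+w_3(\lambda_1,\lambda_2)\|^2\le2\lambda_3^2w_3^2+2\lambda_3w_3(\lambda_1w_1+\lambda_2w_2)=0.
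$$

Thus $w_2^k=-(w_3^k/\lambda_3^k)\lambda_2^k$ for $k\ge1$. Since $y_2^{k+1}=0$, (4) gives $\lambda_2^{k+1}=\lambda_2^k+w_2^{k+1}$, and hence

$$
\lambda_2^k=\left(1+\frac{w_3^{k+1}}{\lambda_3^{k+1}}\right)\lambda_2^{k+1}.
$$

It follows that $\lambda_2^k>0$ for all $k$. As $w_3^k\to0$ and $\lambda_3^k\to1/\beta$, we get $\lambda_2^{k+1}/\lambda_2^k\to1$, so $\lambda_2^k$ is not $O(\alpha^k)$ for any $\alpha<1$. Finally, (8) gives $\|v^k-v^*\|\ge\lambda_2^{k+1}$. ∎

## VIII. Conclusion

For feasible QPs with polyhedral constraints and positive definite reduced Hessian, Q-linear convergence of ADMM and the step-size rule of [1] follow from inequality (8) and a minimum over one compact set. The eventual rate bound separates the constraint geometry from the Hessian and the step size. The proof does not evaluate $c$, nor does it bound the number of iterations before (10) applies. For general closed convex sets with a multiplier, convergence and strict decrease of the error remain valid, while a linear rate can fail.
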